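# Topology with a Small Largest Laplacian Eigenvalue: A Two-Sided Alon–Boppana Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $N$ sensors run average consensus with equal link weights. Their speed is set by the eigenratio $\gamma=\lambda_2(L)/\lambda_N(L)$ of the graph Laplacian. We ask how much of the numerator is lost when the denominator is pushed far below its Ramanujan value. Fix $k$ and $t$ with $t\ge2$ and $t(t-1)<k$. We prove that, as $N\to\infty$, every simple graph with average degree at least $k$ and $\lambda_N(L)\le k+t$ satisfies
$$\lambda_2(L)\le\big(\sqrt{k-k/t}-1\big)^2+C/\sqrt k+o(1),$$
where $C$ is an absolute constant. When $t$ and $k/t$ are integers, networks built from cliques attain the first term. Thus, up to $C/\sqrt k$, the Feng–Li bound for hypergraphs follows in this range from the eigenvalue constraint alone. We deduce the large-degree limit of the tradeoff between the second and the least adjacency eigenvalues of regular graphs. Finally, we consider deleting $kN/2$ links from a complete network, with $k\ge4$ a fixed perfect square. We determine the smallest limit point of $N(1-\gamma)$ to within $O(1/\sqrt k)$ and show that deleting a Ramanujan graph is not optimal.

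**EDICS:** SEN-DIST

## I. Introduction

This paper is about the interaction between the two ends of the spectrum of a large network. The motivation comes from consensus in sensor networks, where the best equal link weight contracts the error by $(1-\gamma)/(1+\gamma)$ per iteration. A designer can improve $\gamma$ by raising $\lambda_2(L)$ or by lowering $\lambda_N(L)$. We determine how much the second goal costs in terms of the first.

Kar, Aldosari, and Moura [1] posed topology design as the maximization of $\gamma$ and proposed Ramanujan graphs. Their comparison with other $k$-regular graphs has two cases. The Alon–Boppana bound $\lambda_2(A)\ge2\sqrt{k-1}-o(1)$, see [2], handles the graphs whose least adjacency eigenvalue is at most $-2\sqrt{k-1}$. The remaining graphs have $\lambda_N(A)=-t$ with $t<2\sqrt{k-1}$, and for these [1] relies on a heuristic and on simulations. This second case raises our question: *given $t$, how small can $\lambda_2(A)$ be?*

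We know of two further bounds that apply to all regular graphs with $\lambda_N(A)\ge-t$. Summing $(\lambda_2(A)-\lambda_n(A))(\lambda_n(A)+t)\ge0$ over $n\ge2$ gives the trace bound $\lambda_2(A)\ge k/t-o(1)$. Ma, Tang, Wang, and Zheng [3] recently proved that Ramanujan graphs asymptotically maximize $\gamma$ among regular graphs. Their Theorem 1.5(b) gives, for $k\ge5$,
$$(\sqrt{k-1}+2)\,\lambda_2(A)+(\sqrt{k-1}-2)\,t\ge4(k-1)-o(1).\tag{1}$$
The bound (1) on $\lambda_2(A)$ never exceeds $4\sqrt{k-1}$.

More is known under combinatorial assumptions. Suppose the links split into cliques of $s+1$ nodes, with $t$ cliques through each node, so that $k=st$. Then $\lambda_N(A)\ge-t$, and Feng and Li [4], see also [5], showed that
$$\lambda_2(A)\ge\frac kt-1+2\sqrt{k-\frac kt}-o(1).\tag{2}$$
Chapman, Linial, and Peled [6] obtained the same bound when every link lies in exactly $s-1$ triangles.

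We show that, for $t\ge2$ and $t(t-1)<k$, the assumption $\lambda_N(A)\ge-t$ by itself implies (2) up to an additive $C/\sqrt k$. Roughly, the trace bound and the Alon–Boppana bound add, where previously one could only take the larger of them. In its Laplacian form our result needs no regularity. We also prove a simpler bound that covers larger $t$. Together they show that, for $t=\theta\sqrt k$ with $\theta$ fixed, the least possible value of $\lambda_2(A)/\sqrt k$ tends to
$$\Phi(\theta)=\begin{cases}2+1/\theta,&0<\theta\le1,\\ 4-\theta,&1\le\theta\le2,\\ 2,&\theta\ge2,\end{cases}\tag{3}$$
as first $N\to\infty$ and then $k\to\infty$. The lower bound in the first line of (3) is new. The lower bounds in the other two lines also follow from (1) and from Alon–Boppana.

The rest of the paper proceeds as follows. Section II fixes notation. Section III extracts local information from $\lambda_N(L)$ and proves the simpler bound. Section IV proves the main theorem. Section V gives the matching topologies and the applications, and Section VI concludes. The Appendix states the results that we use without proof.

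## II. Algebraic Preliminaries

**Graph Laplacian.** Graphs are simple and have $N$ nodes. We write $k_v$ for the degree of $v$, $x\sim y$ for adjacency, and $d(x,y)$ for distance. The adjacency matrix $A$ has eigenvalues $\lambda_1(A)\ge\dots\ge\lambda_N(A)$. The Laplacian $L=D-A$ has eigenvalues $0=\lambda_1(L)\le\dots\le\lambda_N(L)$, and we abbreviate $\lambda=\lambda_2(L)$. Upper bounds on $\lambda$ are trivial for disconnected graphs, so Sections II–IV assume connectivity. If $\lambda_N(L)\le\Lambda$, then $k_v=L_{vv}$ gives
$$\lambda(1-1/N)\le k_v\le\Lambda.\tag{4}$$

**Asymptotic conventions.** A term $o(1)$ tends to zero as $N\to\infty$ with all other parameters fixed, uniformly over graphs and nodes. The constants in $O(\cdot)$ are absolute, and such estimates are asserted for $N$ large in terms of the other parameters. We write $a_+=\max(a,0)$.

**Localized vectors.** Our test vectors are concentrated near one node, which makes them almost orthogonal to the constant vector $\mathbf 1$.

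*Lemma 1:* Fix $\Lambda\ge4$ and $K$. Let $\lambda_N(L)\le\Lambda$, and let $f$ be a unit vector with $\sum_xd(v_0,x)f_x^2\le K\sqrt{\ln N}$ for some node $v_0$. Then
$$f^TLf\ge\lambda-o(1),\tag{5}$$
$$\|(L-\lambda I)f\|^2\le\Lambda\,(f^TLf-\lambda)+o(1),\tag{6}$$
$$\|Af\|\le\Lambda-\lambda+o(1).\tag{7}$$

*Proof:* By (4), the ball of radius $\frac12\log_\Lambda N$ about $v_0$ has at most $2\sqrt N$ nodes. By Markov's inequality, $f^2$ has mass $o(1)$ outside this ball. Cauchy–Schwarz inside and outside the ball gives $\mathbf 1^Tf/\sqrt N=o(1)$.

On $\mathbf 1^\perp$ the spectrum of $L$ lies in $[\lambda,\Lambda]$, which gives (5) and (6). With $c=(\lambda+\Lambda)/2$, it also gives $\|(L-cI)f\|\le(\Lambda-\lambda)/2+o(1)$. By (4), $\|(D-cI)f\|$ obeys the same bound, and (7) follows. ∎

## III. Radial Test Vectors

Subsection III-A shows that $\lambda_N(L)$ limits the growth of every neighborhood, and Subsection III-B deduces a first bound on $\lambda$. Radial test vectors go back to [2]. Pairing a positive vector with a sign-alternating copy is an idea used in [3] and [7]. Here we leave the rate of decay free.

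### A. Growth of Neighborhoods

Fix a node $v$. Let $n_j$ be the number of nodes at distance $j$ from $v$, and let $e_j$ be the number of links between distances $j$ and $j+1$. For $q>1$ put
$$a_v=\sum_{j\ge0}n_{j+1}q^{-2j},\qquad S_v=\sum_{j\ge0}e_jq^{-2j}.$$

*Lemma 2:* Let $\Lambda\ge4$, $\lambda_N(L)\le\Lambda$, and $\kappa=\Lambda/(q+1)^2<1$. Then
$$a_v\le S_v\le\kappa\,(q^2+a_v),\qquad a_v\le\frac{\kappa q^2}{1-\kappa}.\tag{8}$$
Moreover, $\sum_jjn_jq^{-2j}$ is bounded in terms of $\Lambda$ and $q$ only.

*Proof:* We have $n_{j+1}\le e_j$, so $a_v\le S_v$. The vector $F_x=(-q)^{-d(v,x)}$ satisfies
$$\|F\|^2=1+a_v/q^2,\qquad F^TLF=(1+1/q)^2S_v.$$
Now $F^TLF\le\Lambda\|F\|^2$ gives (8). Applying (8) with some $q'\in(\sqrt\Lambda-1,q)$ shows that $n_j(q')^{-2j}$ is bounded, which gives the last claim. ∎

### B. A First Bound

*Theorem 3:* Fix $\Lambda\ge4$. Every graph with $\lambda_N(L)\le\Lambda$ satisfies
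$$\lambda_2(L)\le(\sqrt\Lambda-2)^2+o(1).$$

*Proof:* Fix $q>\sqrt\Lambda-1$ and let $f_x=q^{-d(v,x)}$. By (8),
$$f^TLf=(1-1/q)^2S_v\le(q-1)^2(1+a_v/q^2)=(q-1)^2\|f\|^2.$$
By the last claim of Lemma 2, Lemma 1 applies to $f/\|f\|$. Hence $\lambda\le(q-1)^2+o(1)$. Now let $q$ decrease to $\sqrt\Lambda-1$. ∎

Section V exhibits graphs for which Theorem 3 is asymptotically an equality. The theorem ignores the number of links, however, and it is weak when $\Lambda$ is very close to the average degree.

## IV. Topology Design: Small Largest Eigenvalue

Subsection IV-A states the main theorem. Subsection IV-B constructs the test vectors, and Subsection IV-C bounds their energy. Subsections IV-D and IV-E derive the two error terms.

### A. Main Result

*Theorem 4:* There is an absolute constant $C$ with the following property. Fix real numbers $k,t$ with $t\ge2$ and $t(t-1)<k$, and put
$$s=\frac kt,\qquad\beta=\sqrt{k-s},\qquad\varepsilon=\frac1{t-1}-\frac1s.$$
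Every graph with average degree at least $k$ and $\lambda_N(L)\le k+t$ satisfies
$$\lambda_2(L)\le(\beta-1)^2+\min\Big\{9\varepsilon,\ \frac C{\sqrt k}\Big\}+o(1).\tag{9}$$

For $k$-regular graphs $\lambda_2(A)=k-\lambda_2(L)$, so (9) is (2) with the displayed error.

The plan is as follows. Lemma 2 with $q=s$ provides, around each node, a positive function of small total variation. Its square root falls by a factor $s$ per hop, whereas a good test vector should fall by the smaller factor $\beta$. We therefore mix these functions along a random walk. Mixing keeps the total variation small and lowers the typical slope to about $\beta$.

Throughout this section $\Lambda=k+t=t(s+1)>4$. We may assume that $\lambda\ge(\beta-1)^2$. With $\eta=\sqrt{(t-1)/s}\in(0,1)$, we have
$$\beta=\eta s,\qquad\varepsilon=\frac{s(1-\eta^2)}{\beta^2},\qquad\Lambda-\lambda\le s(1+\eta)^2.\tag{10}$$
Also $\Lambda=(\beta+1)^2+s(1-\eta)^2$, so
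$$(\sqrt\Lambda-2)^2\le\Lambda-4\beta\le(\beta-1)^2+\beta^2\varepsilon.$$
If $\beta<3$, Theorem 3 therefore gives the error $9\varepsilon$. In that case $k\le2\beta^2<18$ and $\varepsilon<1$, so (9) holds. From now on $\beta\ge3$.

### B. Test Vectors: Construction

Define the constants
$$\delta=\frac{s+1-t}{k+1-t},\qquad\nu=\frac{s+1}\delta,\qquad\alpha=\frac{s^2-1}\nu,\qquad B=\beta^2+\delta,\qquad b=\sqrt B.$$
Substituting $k=st$ shows that
$$0<\delta\le\min\{\varepsilon,1/t\},\qquad B=s^2-\alpha(k+1),\qquad B-1=k-t-t\alpha.\tag{11}$$

**The random walk.** Let $U$ be the symmetric matrix
$$U_{vx}=s^{-2(d(v,x)-1)_+}.$$
We use Lemma 2 with $q=s$, for which $\kappa=t/(s+1)$. It shows that the row sums of $U$ satisfy $\nu_v=1+a_v\le\nu$. Let $\bar\nu$ be their average, and put $\omega=\nu/\bar\nu-1\ge0$. The Markov chain $P_{vx}=U_{vx}/\nu_v$ has stationary law $\pi_v=\nu_v/(N\bar\nu)$.

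Draw a root $v_0$ from $\pi$, and let $\mathbb E$ denote expectation over $v_0$. With $z=1-(\ln N)^{-1/2}$, set
$$g_v=(1-z)\sum_{n\ge0}z^n(P^n)_{v_0v},\qquad w_v=\frac{g_v}{\nu_v},\qquad u_x=\sum_vw_vU_{vx},\qquad f_x=\sqrt{u_x}.$$
Then $u=gP$ is a positive probability vector, and $g\ge zu$. Consequently
$$w_v\ge\frac{zu_v}\nu,\qquad\mathbb E\,w_v=\frac1{N\bar\nu},\qquad\mathbb E\,u_v=\pi_v.\tag{12}$$
By Lemma 2, each step of the chain has bounded mean length. The law $u$ is reached after $\sqrt{\ln N}$ steps on average. Lemma 1 therefore applies to $f$, and the mean energy satisfies
$$\mathcal E:=\mathbb E\,f^TLf\ge\lambda-o(1).\tag{13}$$

**Local statistics.** Order the nodes by decreasing $u$, breaking ties arbitrarily. Write $x\to y$ if $x\sim y$ and $x$ precedes $y$. For a quantity $Q_y$, which may depend on $v_0$, let $\langle Q\rangle=\mathbb E\sum_yu_yQ_y$. Define
$$T_y=\sum_{x\sim y}\Big(\frac{u_x}{u_y}-1\Big)_+,\qquad\mu_y=\sum_{x\sim y}\min\Big\{\frac{u_x}{u_y},1\Big\},$$
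$$\sigma_y=T_y+\mu_y=\sum_{x\sim y}\frac{u_x}{u_y},\qquad R_y=\max_{d(x,y)\le1}\frac{u_x}{u_y}.$$
Ratios across links are at most $s^2$, so all four are bounded independently of $N$. With $m=k+1-B=s+1-\delta$, we center them as
$$X=T-(B-1),\qquad Y=\mu-m,\qquad\Delta=-\langle X\rangle,$$
so that $X+Y=\sigma-k$. Finally, let
$$H=\mathbb E\sum_{x\to y}\ \sum_{v\sim y,\ d(v,x)=2}u_v\ \ge0.$$

*Lemma 5:* At every node,
$$R-B\le X,\qquad R-B\le-\alpha(X+Y)+o(1),\qquad\sigma\le\nu/z.\tag{14}$$
On average,
$$\Delta\ge t\alpha\omega+2z(1-s^{-2})H/\nu,\tag{15}$$
$$\langle\Lambda-k_y\rangle\le t(1+\omega),\qquad-\alpha\langle X+Y\rangle\le\Delta,\qquad-\alpha\langle Y\rangle\le\Delta.\tag{16}$$

*Proof:* The first inequality in (14) says that $R-1\le T$, which is clear. If $d(x,y)\le1$, then for every $v$
$$U_{vx}\le s^2U_{vy}-(s^2-1)\mathbb 1\{d(v,y)\le1\}.$$
Multiply by $w_v$, sum over $v$, and use (12). This gives
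$$1\le R_y\le s^2-z\alpha(1+\sigma_y).$$
With (11), the rest of (14) follows.

For a link $x\to y$, write
$$u_x-u_y=\sum_vw_v|U_{vx}-U_{vy}|-2\sum_vw_v(U_{vy}-U_{vx})_+.\tag{17}$$
We sum (17) over all links and take expectations. The left side becomes $\langle T\rangle$. For each $v$, (8) and $\kappa(s^2-1)=k-t$ give
$$\sum_{x\to y}|U_{vx}-U_{vy}|=(s^2-1)(S_v-k_v)\le(s^2-1)(\kappa\nu_v+k-t-k_v).$$
By (12) and the assumption on the average degree, the first sum in (17) contributes at most
$$(s^2-1)(\kappa-t/\bar\nu)=k-t-t\alpha(1+\omega)=B-1-t\alpha\omega.$$
If $v\sim y$ and $d(v,x)=2$, then $U_{vy}-U_{vx}=1-s^{-2}$. So the second term in (17) subtracts at least $2z(1-s^{-2})H/\nu$. This proves (15), and in particular $\Delta\ge0$.

The first inequality in (16) follows from $\pi_y\le(1+\omega)/N$, since $\Lambda-k_y$ is nonnegative and has uniform average at most $t$. Hence $\langle\sigma\rangle=\sum_x\pi_xk_x\ge k-t\omega$. With (15), this gives the second inequality. The third follows from the second because $\langle X\rangle\le0$. ∎

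### C. Energy Analysis

For a link $x\to y$, write $\rho=u_x/u_y\ge1$. Call the link *steep* if $\rho\ge B/9$ and *shallow* otherwise. Put
$$\Gamma=\mathbb E\sum_{x\to y\text{ shallow}}u_y(\sqrt\rho-1)\ \ge0.$$

*Lemma 6:* With $\xi=\alpha/(2+\alpha)$,
$$\mathcal E+\frac\Gamma2\le(\beta-1)^2+\delta-\frac{(b-1)^2}{b(b+1)}\,\Delta+\frac{\xi\langle Y^2\rangle}{b(b+1)^2}+o(1).\tag{18}$$

*Proof:* The energy of the link $x\to y$ is
$$(f_x-f_y)^2=u_y(\rho-1)\phi(\rho),\qquad\phi(\rho)=1-\frac2{\sqrt\rho+1}.$$
The function $\phi$ is increasing and concave, with $\phi'(B)=1/(b(b+1)^2)$. It lies below its tangent at $B$, and this tangent is at least $1-3/(b+1)$ for $\rho\ge0$.

On a shallow link $b+1\ge2(\sqrt\rho+1)$, because $b\ge3$. There the tangent exceeds $\phi(\rho)$ by at least $1/(2(\sqrt\rho+1))$. Summing over links and using $\rho\le R_y$, we obtain
$$\mathcal E+\Gamma/2\le\phi(B)\langle T\rangle+\phi'(B)\langle T(R-B)\rangle.\tag{19}$$

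Average the first two inequalities of (14) with weights $\xi$ and $1-\xi$. Since $(1-\xi)\alpha=2\xi$, this gives $R-B\le-\xi(X+2Y)+o(1)$. Multiply by $T=B-1+X\ge0$ and use $-X^2-2XY\le Y^2$:
$$T(R-B)\le-\xi(B-1)(X+2Y)+\xi Y^2+o(1).$$
By (16),
$$-\xi\langle X+2Y\rangle=-\xi\Delta-(1-\xi)\alpha\langle X+Y\rangle\le\Delta.$$
So the right side of (19) is at most
$$\phi(B)(B-1-\Delta)+\phi'(B)\big[(B-1)\Delta+\xi\langle Y^2\rangle\big]+o(1).$$
Since $\phi(B)(B-1)=(b-1)^2\le(\beta-1)^2+\delta$, this is (18). ∎

### D. The Error Term $9\varepsilon$

It remains to control $\langle Y^2\rangle$. Let
$$\psi_y=\frac{(Af)_y}{f_y}=\sum_{x\sim y}\sqrt{u_x/u_y}\ \ge\mu_y.$$
By (7) and (10), $\langle\mu^2\rangle\le\mathbb E\|Af\|^2\le s^2(1+\eta)^4+o(1)$. We have $\langle Y^2\rangle=\langle\mu^2\rangle-m^2-2m\langle Y\rangle$, with $m\ge s$ and $\xi\le\alpha/2$. Hence (16) gives
$$\xi\langle Y^2\rangle\le\xi s^2\big[(1+\eta)^4-1\big]+m\Delta+o(1).$$

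Next, $\alpha=(s-1)\delta\le(s+1-t)/(t-1)=\eta^{-2}-1$, so $\xi\le(1-\eta^2)/(1+\eta^2)$. Using $b(b+1)^2\ge\beta^3$ and (10),
$$\frac{\xi s^2[(1+\eta)^4-1]}{b(b+1)^2}\le\varepsilon\,\frac{(1+\eta)^4-1}{\eta(1+\eta^2)}=\varepsilon\Big(4+\eta+\frac{5\eta}{1+\eta^2}\Big)\le\frac{15}2\varepsilon.$$

Since $t\ge2$, we have $m\le s+1\le B+1$. The net coefficient of $-\Delta$ in (18) is therefore at least
$$\frac{(b-1)^2}{b(b+1)}-\frac{b^2+1}{b(b+1)^2}=\frac{b^2-2b-1}{(b+1)^2}\ge\frac18.$$
As $\delta\le\varepsilon$, we conclude that
$$\mathcal E+\Gamma/2+\Delta/8\le(\beta-1)^2+9\varepsilon+o(1).\tag{20}$$
With (13), this proves (9) with the error $9\varepsilon$.

### E. The Error Term $C/\sqrt k$

If $s<4t$, then $t>\sqrt k/2$ and $9\varepsilon\le18/t\le36/\sqrt k$, so we are done. Let $s\ge4t$. Then $3/(4t)\le\delta\le1/t$, and hence
$$k/2\le B\le k,\qquad k\le\Lambda\le\nu\le3k/2,\qquad\alpha\ge1,\qquad t\le\sqrt k/2.$$
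By (14), $\sigma\le2k$ for large $N$. Since $\lambda\ge(\beta-1)^2$, inequalities (13) and (20) show that
$$\lambda-(\beta-1)^2,\quad\mathcal E-\lambda,\quad\Gamma,\quad\Delta\quad\text{are all }O(1).\tag{21}$$
By (15), $t\omega=O(1)$, and then (16) gives $\langle\Lambda-k_y\rangle=O(t)$. We use these facts to improve both error terms in (18).

**Step 1: $\langle Y^2\rangle=O(k)$.** Let $h_y=((L-\lambda I)f)_y/f_y=k_y-\lambda-\psi_y$, and let $Z=\psi-\mu$. Then
$$Y=(\Lambda-\lambda-m)-(\Lambda-k_y)-h-Z.$$
We show that each of the four terms has second moment $O(k)$.

1. By (21), the first term is the constant $t+2\beta+O(1)=O(\sqrt k)$.
2. The second has mean $O(t)$ and lies in $[0,4s+o(1)]$, by (4) and (10). Its second moment is $O(st)=O(k)$.
3. By (6) and (21), $\langle h^2\rangle\le\Lambda(\mathcal E-\lambda)+o(1)=O(k)$.
4. The quantity $Z_y$ is the sum over $x\sim y$ of the nonnegative terms $\sqrt{u_x/u_y}-\min\{u_x/u_y,1\}$. Steep links leaving $y$ contribute at most $3\Lambda/b$ in total, and steep links entering $y$ at most $3\sigma_y/b$. Both bounds are $O(\sqrt k)$. The shallow links contribute at most $\psi_y\le\sqrt{\Lambda\sigma_y}=O(k)$ at each node. Their contribution has mean exactly $2\Gamma=O(1)$, so its second moment is $O(k)$.

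In particular, $\langle|Y|\rangle=O(\sqrt k)$.

**Step 2: $\Delta\ge\delta-O(1/\sqrt k)$.** We bound $H$ from below by counting paths $x\to y\to v$ whose second link is steep.

At most $9\sigma_v/B\le36$ steep links enter any node $v$. If such a path has $x\sim v$, then $x\to v$ is steep as well. So at most $36^2$ of the paths ending at $v$ fail to have $d(v,x)=2$. Writing $i_y$ for the number of links entering $y$, we get
$$H\ge\mathbb E\sum_{y\to v\text{ steep}}i_yu_v-O(1).$$

Averaging the first two inequalities of (14) with weights $\alpha/(1+\alpha)$ and $1/(1+\alpha)$ gives $R-B\le|Y|+o(1)$. Since $u_y\le R_vu_v$, it follows that $Bu_v\ge u_y-(|Y_v|+o(1))u_v$. Let $c_y$ be the number of steep links leaving $y$. Using $i_y\le\Lambda$, we obtain
$$H\ge\frac{\langle ic\rangle}B-\frac{36\Lambda}B\langle|Y|\rangle-O(1)\ge\langle i\rangle-\frac\Lambda B\langle(B-c)_+\rangle-O(\sqrt k).\tag{22}$$

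Let $J_y$ be the sum of $1-u_v/u_y$ over the shallow links $y\to v$. Then $\langle J\rangle\le(b/3+1)\Gamma=O(\sqrt k)$. Each link entering $y$, and each shallow link leaving $y$, contributes exactly $1$ to $\mu_y+J_y$. Thus $k_y-c_y\le\mu_y+J_y$. Since $B+m=k+1\le\Lambda$, this gives
$$(B-c_y)_+\le(\Lambda-k_y)+|Y_y|+J_y.$$
The right side has mean $O(\sqrt k)$.

Finally, $2\langle i\rangle$ and $\langle\mu\rangle$ both equal $2\,\mathbb E\sum_{x\to y}u_y$, and $\langle\mu\rangle=m+\langle Y\rangle$. So (22) gives $2H\ge s+1-O(\sqrt k)$. Insert this in (15), using $(s+1)/\nu=\delta$, $\nu\ge k$, and $s^2\ge k$. Step 2 follows.

We now return to (18). The coefficient of $-\Delta$ there is at least $1-3/b$, and $\Delta=O(1)$. By (13) and the two steps,
$$\lambda\le(\beta-1)^2+\delta-\Delta+O(1/\sqrt k)\le(\beta-1)^2+O(1/\sqrt k).$$
This completes the proof of Theorem 4. ∎

## V. Clique Networks

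Subsection V-A recalls the topologies that match our bounds. Subsections V-B and V-C apply the results to regular networks and to dense networks. Subsection V-D compares the bounds numerically.

### A. Construction

Let $r,s\ge2$ be integers. An $(r,s)$ *clique network* is a union of cliques of $s+1$ nodes, in which each node lies in $r$ of the cliques and two cliques share at most one node. It is regular of degree $k=rs$. Such graphs are the extremal examples in [6], and their spectra can be read from the theorem of Brito, Dumitriu, and Harris [8].

*Result 7:* Let $\beta=\sqrt{s(r-1)}$. For all large multiples $N$ of $2(s+1)$, there is an $(r,s)$ clique network with
$$\lambda_2(L)\ge(\beta-1)^2-o(1),\qquad\lambda_N(L)\le k+r.$$
If $r>s+1$, it also satisfies $\lambda_N(L)\le(\beta+1)^2+o(1)$.

*Proof:* By the first two facts in the Appendix, there is a bipartite graph with left degree $r$, right degree $s+1$, and no 4-cycle, whose biadjacency matrix $Q$ obeys the singular value bounds stated there. Join two left nodes when they have a common neighbor. The result is a clique network with $L=(k+r)I-QQ^T$. The claims follow from
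$$k+r-\big(\sqrt{r-1}\pm\sqrt s\big)^2=(\beta\mp1)^2.\qquad∎$$

Taking $r=t$ shows that the first term in (9) cannot be lowered when $t$ and $k/t$ are integers. Taking $r\ge s+1$ gives asymptotic equality in Theorem 3.

### B. Regular Networks of Large Degree

Let $\ell_k(t)$ be the lower limit, as $N\to\infty$, of the least $\lambda_2(A)$ among $k$-regular graphs on $N$ nodes with $\lambda_N(A)\ge-t$.

*Corollary 8:* For every fixed $\theta>0$, we have $\ell_k(\theta\sqrt k)/\sqrt k\to\Phi(\theta)$ as $k\to\infty$, where $\Phi$ is given by (3).

*Proof:* The lower bound follows from Theorem 4 for $\theta\le1$, from Theorem 3 for $1\le\theta\le2$, and from Alon–Boppana for $\theta\ge2$.

For the upper bound, fix $c>0$. Take $s=\lfloor c\sqrt k\rfloor$ and $r=\lfloor k/s\rfloor$ in Result 7. The degree falls short of $k$ by some $p<s$. By the last two facts in the Appendix, we can add a link-disjoint $p$-regular graph whose adjacency matrix has norm $O(\sqrt p)$ on $\mathbf 1^\perp$. (For $p\le2$, any $p$-regular graph has this property.) This moves the nontrivial eigenvalues by $O(\sqrt s)$, which is negligible compared with $\sqrt k$.

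In the limit, therefore, $\lambda_2(A)/\sqrt k\le2+c$ and $-\lambda_N(A)/\sqrt k\le1/c$. If $c<1$, we also have $-\lambda_N(A)/\sqrt k\le2-c$. For $\theta\le1$, let $c$ decrease to $1/\theta$. For $\theta>1$, let $c$ decrease to $(2-\theta)_+$. ∎

In words, as $t$ falls from $2\sqrt k$ to $\sqrt k$, each unit saved on $\lambda_N(L)$ costs about one unit of $\lambda_2(L)$. Below $\sqrt k$, the limiting cost per unit is $1/\theta^2$.

### C. Dense Networks

We now consider the design problem of [1] when almost all links are available. The graph of missing links is then the object to design.

*Corollary 9:* There is an absolute constant $C'$ such that, for each fixed integer $k\ge1$, every network with $\binom N2-kN/2$ links satisfies
$$N(1-\gamma)\ge4\sqrt k-2-C'/\sqrt k-o(1).$$
If $k\ge4$ is a perfect square, then for infinitely many $N$ deleting a clique network from the complete graph gives $N(1-\gamma)\le4\sqrt k-2+o(1)$. For such $k$, deleting a $k$-regular Ramanujan graph gives the worse value $N(1-\gamma)\ge4\sqrt{k-1}-o(1)$.

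*Proof:* Let $\bar L$ be the Laplacian of the graph of missing links, and let $W=\lambda_N(\bar L)-\lambda_2(\bar L)$. Since $L+\bar L=NI$ on $\mathbf 1^\perp$,
$$1-\gamma=\frac W{N-\lambda_2(\bar L)}.$$
The trace gives $\lambda_2(\bar L)\le kN/(N-1)\le\lambda_N(\bar L)$. It thus suffices to estimate $W$.

For the lower bound we may assume $k\ge64$, by enlarging $C'$. We may also pass to a subsequence on which $\lambda_N(\bar L)\to k+\tau$ with $0\le\tau<\infty$, since $W\to\infty$ whenever $\lambda_N(\bar L)\to\infty$. The bounds in Theorems 3 and 4 are continuous in $\Lambda$ and $t$, so they apply at the limiting value. There are three cases.

1. If $\tau(\tau-1)\ge k$, then $\sqrt{k+\tau}\ge\sqrt k+\frac12$. Theorem 3 gives $\liminf W\ge4\sqrt{k+\tau}-4\ge4\sqrt k-2$.
2. If $\tau<2$, Theorem 4 with $t=2$ gives $\liminf W\ge k/2-C/\sqrt k$, and $k/2\ge4\sqrt k$.
3. Otherwise Theorem 4 gives
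$$\liminf W+C/\sqrt k\ge k/\tau+\tau-1+2\sqrt{k(1-1/\tau)}.$$
If $\tau\le\sqrt k/4$, the right side exceeds $4\sqrt k$. For larger $\tau$, use $\sqrt{1-y}\ge1-y/2-y^2/2$ on $[0,1]$. The right side is then at least
$$2\sqrt k-1+\tau+\frac{k-\sqrt k-4}\tau\ge2\sqrt k-1+2\sqrt{k-\sqrt k-4}=4\sqrt k-2-O(1/\sqrt k).$$

For $k=s^2$, Result 7 with $r=s$ gives $W\le(\sqrt s+\sqrt{s-1})^2+o(1)\le4s-2+o(1)$. A Ramanujan graph has $\lambda_2(\bar L)\ge(\sqrt{k-1}-1)^2$, so Theorem 3 gives $W\ge4\sqrt{\lambda_2(\bar L)}+4-o(1)\ge4\sqrt{k-1}-o(1)$. ∎

### D. Numerical Examples

The table evaluates the bounds on $\ell_k(t)$ for $k=10^4$. The second column is the best of Alon–Boppana, the trace bound, and (1). The third uses the explicit error $9\varepsilon$.

| $t$ | Earlier lower bound | Lower bound, Theorem 4 | Upper bound, Result 7 |
|---|---|---|---|
| 20 | 500.0 | 693.48 | 693.94 |
| 50 | 344.1 | 396.85 | 396.99 |
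| 100 | 296.1 | 297.99 | 298.00 |

For dense networks the gain is already visible at $k=18$, the degree used in the experiments of [1]. Deleting a non-bipartite Ramanujan graph gives $N(1-\gamma)\to4\sqrt{17}\approx16.49$. Deleting a $(6,3)$ clique network from Result 7 gives $4\sqrt{15}\approx15.49$.

## VI. Conclusion

We have measured the algebraic connectivity that a large network of average degree $k$ must give up to keep $\lambda_N(L)\le k+t$. For $t\ge2$ and $t(t-1)<k$, it retains at most $(\sqrt{k-k/t}-1)^2+C/\sqrt k$ in the limit. When $t$ and $k/t$ are integers, suitable networks with $t$ cliques per sensor are optimal to within $C/\sqrt k$. The bound completes the tradeoff curve (3) for regular graphs of large degree. It also shows that, for square $k$, clique networks are nearly the best graphs to delete from a complete network.

Two questions remain open. We have not removed the term $C/\sqrt k$ from (9), and we know of no example that requires it. For non-integer $t$, we have matched (9) only on the scale of Corollary 8.

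## Appendix

*Singular values* ([8, Theorem 4 of the arXiv version]). Fix integers $r,s\ge2$. Let $Q$ be the biadjacency matrix of a uniformly random simple bipartite graph with $N$ left nodes of degree $r$ and $Nr/(s+1)$ right nodes of degree $s+1$. With probability tending to one, the second largest singular value of $Q$ is at most $\sqrt{r-1}+\sqrt s+o(1)$. If $r>s+1$, then in addition $Q$ has rank $N$, and its least positive singular value is at least $\sqrt{r-1}-\sqrt s-o(1)$.

*Short cycles* (see [9]). In the same model, the number of 4-cycles converges in law to a Poisson variable. The probability that there is no 4-cycle therefore has a positive limit.

*Friedman's theorem* [10]. Fix $p\ge3$. For even $N\to\infty$, there are simple $p$-regular graphs whose adjacency matrices have norm at most $2\sqrt{p-1}+o(1)$ on $\mathbf 1^\perp$.

*Packing* [11]. Two graphs on $N$ nodes whose maximum degrees have product less than $N/2$ can be placed on the same node set with no common link.
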